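# How Much Hessian Similarity Does Acceleration Need? A Phase Transition at Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loopless proximal method L-SVRP has been analyzed under two assumptions: similarity of the clients between any two points, and similarity only between a point and the solution. We join these by a Hölder-type exponent $\nu\in[0,1]$ and determine the communication needed along the whole scale. For $n$ clients and condition number $\kappa=\delta/\mu\gg\sqrt n$, it is
$$n\,(\kappa/\sqrt n)^{\min\{1,\;2/(1+3\nu)\}}$$
up to a subpolynomial factor. Thus similarity with exponent up to $1/3$ gives no polynomial gain over similarity at the solution, and acceleration begins exactly at $1/3$. The lower bound holds for all zero-respecting algorithms, even with unlimited local gradient and proximal computations.

## 1 INTRODUCTION

A server communicates with $n\ge2$ clients in order to solve
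$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$
where client $i$ holds the differentiable function $f_i$. Let $x_*$ be the minimizer, and put
$$\psi_i=f_i-f,\qquad V(x,y)=\frac1n\sum_{i=1}^n\|\nabla\psi_i(x)-\nabla\psi_i(y)\|^2 .$$
We make two assumptions, neither of which implies smoothness.

**Assumption 1 ($\nu$-similarity).** For some $\nu\in[0,1]$, some $\delta>0$ and all $x\neq y$,
$$V(x,y)\le\delta^2\|x-y\|^{2\nu}\big(\|x-x_*\|+\|y-x_*\|\big)^{2-2\nu}.$$

**Assumption 2 (strong convexity).** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

Write $\kappa=\delta/\mu$. Assumption 1 gets stronger as $\nu$ grows, and both endpoints are familiar.

The case $\nu=1$ is Hessian similarity. Khaled and Jin (2023) proved that L-SVRP needs $\widetilde O(n+\kappa^2)$ communications, and Gasanov and Richtárik (2024) proved $\widetilde O(n+n\kappa)$. Accelerated methods reach $\widetilde O(n+n^{3/4}\sqrt\kappa)$ (Khaled and Jin, 2023; Lin et al., 2023), and Lin et al. gave a nearly matching lower bound. Wang (2026) treats capped participation on quadratics.

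By the triangle inequality, the case $\nu=0$ is equivalent to $V(x,x_*)\le\delta^2\|x-x_*\|^2$ for all $x$. This is the assumption of Richtárik et al. (2024) and Sadiev et al. (2024), who obtain $\widetilde O(n+\kappa^2)$. That is the best published bound we know for any $\nu<1$.

Intermediate exponents arise when the $\nabla\psi_i$ are Hölder continuous everywhere and Lipschitz near $x_*$. Ridge-regularized $\ell_{1+\nu}$ regression with nonzero residuals is an example.

Gasanov and Richtárik pass from $\kappa^2$ to $\kappa$ by measuring the reference point against the current iterate instead of against $x_*$. Their proof therefore uses similarity between two nearby points that may be far from the solution. We ask how much of this short-range similarity a speed-up requires.

### 1.1 Contributions

Let
$$\alpha(\nu)=\min\Big\{1,\frac2{1+3\nu}\Big\}.$$

1. We show that $\widetilde O\big(n+n(\kappa/\sqrt n)^{\alpha(\nu)}\big)$ communications suffice (Theorems 1 and 2).
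2. Our main result is the lower bound $n(\kappa/\sqrt n)^{\alpha(\nu)-o(1)}$ for every $\nu$ (Theorem 3). It rests on a new chain construction with convex clients whose difference has a $1/3$-Hölder gradient.

Section 2 gives the model and the algorithms, and Section 3 analyzes them. The appendix builds the hard instance.

## 2 AVERAGING, MOMENTUM AND RESETS

### 2.1 Counting Communication

In one *contact*, the server chooses a client $i$ and makes any finite number of adaptive queries to $\nabla f_i$ and $\operatorname{prox}_{\gamma f_i}$, with any $\gamma>0$. Our algorithms exchange $O(1)$ vectors per contact.

An algorithm is *zero-respecting* (Carmon et al., 2020) if it starts at $x_0=0$, and its queries and output are supported on coordinates that were nonzero in some earlier reply. Its choices may otherwise be adaptive and random. The lower bounds of Arjevani and Shamir (2015), Lin et al. (2023) and Wang (2026) make restrictions of this kind. Both algorithms below, started at $0$, are zero-respecting.

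### 2.2 L-SVRP with Momentum

The analysis of Gasanov and Richtárik controls $f$ at the conditional mean of the next iterate. Computing that mean takes $n$ contacts, so we can afford it once per change of reference point.

> **Epoch$(w)$**, with parameters $\gamma,p$.
> 1. Collect $h_i=\nabla\psi_i(w)$ for all $i$. Set $\xi_0=w$ and draw $T\ge1$ with $\Pr(T=k+1)=p(1-p)^k$.
> 2. For $k=0,\dots,T-2$, draw $i$ uniformly and set $\xi_{k+1}=\operatorname{prox}_{\gamma f_i}(\xi_k+\gamma h_i)$.
> 3. Return $\frac1n\sum_i\operatorname{prox}_{\gamma f_i}(\xi_{T-1}+\gamma h_i)$.

We add momentum between epochs, as in Katyusha X (Allen-Zhu, 2018) and AccSVRS (Lin et al., 2023).

> **Algorithm 1**, with parameters $\tau,\lambda$. Set $y_0=z_0=\mathrm{Epoch}(x_0)$. For $s=0,1,\dots$:
> 1. $w_s=\tau z_s+(1-\tau)y_s$.
> 2. $y_{s+1}=\mathrm{Epoch}(w_s)$ and $G_s=\lambda(w_s-y_{s+1})$.
> 3. $z_{s+1}=(1-\tau)z_s+\tau y_{s+1}-(\tau/\mu)G_s$.

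### 2.3 Point-SAGA with Resets

For small $\nu$ we use Point-SAGA (Defazio, 2016), and a coin occasionally resets its table to the L-SVRP corrections.

> **Algorithm 2**, with parameters $\gamma,p$. Set $g_j=\nabla\psi_j(x_0)$ for all $j$. For $k=0,1,\dots$:
> 1. Draw $i$ uniformly and set $x_{k+1}=\operatorname{prox}_{\gamma f_i}\big(x_k+\gamma(g_i-\frac1n\sum_jg_j)\big)$.
> 2. Set $g_i=\nabla f_i(x_{k+1})$.
> 3. With probability $p$, set $g_j=\nabla\psi_j(x_{k+1})$ for all $j$.

## 3 THEORETICAL ANALYSIS

### 3.1 Bounding One Epoch

For Algorithm 1 we take
$$\tau=\min\Big\{\frac12,\Big(\frac{\sqrt n}{8\kappa}\Big)^{2/(1+3\nu)}\Big\},\qquad\lambda=\frac\mu{4\tau^2},\qquad p=\frac1n,\qquad\gamma=\frac p\lambda. \tag{1}$$

**Lemma 1.** Let Assumptions 1 and 2 hold. Put $w^+=\mathrm{Epoch}(w)$ and $G=\lambda(w-w^+)$. For every fixed $x$,
$$\mathbb E\Big[f(w^+)-f(x)+\frac\mu2\|w^+-x\|^2\Big]\le\mathbb E\Big[\langle G,w-x\rangle-\frac{\|G\|^2}{4\lambda}\Big]+\frac{\mu\tau}4\|w-x_*\|^2 .$$

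*Proof.* The first step follows Appendix B of Gasanov and Richtárik (2024), which builds on Jiang et al. (2024). Let $\xi^i=\operatorname{prox}_{\gamma f_i}(\xi_k+\gamma h_i)$, and let $\bar\xi$ be the mean of these points. Strong convexity of the proximal objective gives
$$f_i(\xi^i)-f_i(x)-\langle h_i,\xi^i-x\rangle\le\frac{\|\xi_k-x\|^2-\|\xi^i-\xi_k\|^2-(1+\mu\gamma)\|\xi^i-x\|^2}{2\gamma}.$$
Bound $f_i(\xi^i)$ from below by its tangent at $\bar\xi$ and average over $i$. Since $\sum_ih_i=0$, the left side becomes
$$f(\bar\xi)-f(x)+\frac1n\sum_i\langle\nabla\psi_i(\bar\xi)-h_i,\xi^i-\bar\xi\rangle .$$
Young's inequality and $\sum_i\|\xi^i-\xi_k\|^2\ge\sum_i\|\xi^i-\bar\xi\|^2$ give
$$f(\bar\xi)-f(x)\le\frac{\|\xi_k-x\|^2-(1+\mu\gamma)\frac1n\sum_i\|\xi^i-x\|^2}{2\gamma}+\frac\gamma2V(\bar\xi,w). \tag{2}$$

Next we treat Hölder continuity as inexact Lipschitz continuity, following Devolder et al. (2014). Put $r=\|\bar\xi-w\|$ and $\theta=\tau^{3/2}$. Assumption 1 gives
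$$\sqrt{V(\bar\xi,w)}\le\delta r^\nu(r+2\|w-x_*\|)^{1-\nu}\le\delta\theta^{\nu-1}(r+2\theta\|w-x_*\|).$$
By (1), $p\delta^2\theta^{2\nu-2}\le\lambda^2/4$. The last term of (2) is therefore at most $\frac\lambda4r^2+\frac{\mu\tau}4\|w-x_*\|^2$.

Regard $(\xi_k)$ as an infinite sequence independent of $T$, and let $d_k=\mathbb E\|\xi_k-x\|^2$ and $\pi_k=p(1-p)^k$. For every $M$,
$$\sum_{k\le M}\pi_k(d_k-d_{k+1})\le pd_0-p\sum_{k\le M}\pi_kd_{k+1}.$$
Sum the expectations of (2) with weights $\pi_k$, use $d_{k+1}\ge\mathbb E\|\bar\xi-x\|^2$, and let $M\to\infty$:
$$\mathbb E\Big[f(w^+)-f(x)+\frac{\lambda+\mu}2\|w^+-x\|^2-\frac\lambda4\|w^+-w\|^2\Big]\le\frac\lambda2\|w-x\|^2+\frac{\mu\tau}4\|w-x_*\|^2 .$$
The integrand is bounded below and grows at least quadratically, so the limit is justified and all terms are integrable. Expanding $\frac\lambda2\|w^+-x\|^2$ around $w$ finishes the proof. ∎

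### 3.2 Lyapunov Analysis

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with parameters (1) satisfies
$$\mathbb E\|z_s-x_*\|^2\le\tau^{-2}(1-\tau/2)^s\|x_0-x_*\|^2 .$$

*Proof.* Let $\mathcal L_s=f(y_s)-f(x_*)+\frac\mu2\|z_s-x_*\|^2$. The point $z_{s+1}$ is a convex combination of $z_s-\frac{\tau}{\mu(1-\tau)}G_s$ and $y_{s+1}$. Since $\frac{\tau^2}{2\mu(1-\tau)}\le\frac1{4\lambda}$,
$$\frac\mu2\|z_{s+1}-x_*\|^2\le\frac{(1-\tau)\mu}2\|z_s-x_*\|^2-\tau\langle G_s,z_s-x_*\rangle+\frac{\|G_s\|^2}{4\lambda}+\frac{\tau\mu}2\|y_{s+1}-x_*\|^2 .$$
Add Lemma 1 at $x=x_*$ with weight $\tau$, and at $x=y_s$ with weight $1-\tau$. The terms containing $G_s$ cancel, leaving
$$\mathbb E[\mathcal L_{s+1}\mid y_s,z_s]\le(1-\tau)\mathcal L_s+\frac{\mu\tau}4\|w_s-x_*\|^2 .$$
Both $y_s$ and $z_s$, and hence $w_s$, lie within squared distance $2\mathcal L_s/\mu$ of $x_*$. The right side is thus at most $(1-\tau/2)\mathcal L_s$. Finally, Lemma 1 gives $\mathbb E\mathcal L_0\le2\lambda\|x_0-x_*\|^2$. ∎

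**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 with $\gamma=1/(\sqrt n\,\delta)$ and $p=1/(n+\sqrt n\,\kappa)$ satisfies
$$\mathbb E\|x_k-x_*\|^2\le2(1-p)^k\|x_0-x_*\|^2 .$$

*Proof.* Put $a=x_k-x_*$, $e_j=g_j-\nabla f_j(x_*)$ and $S=\sum_j\|e_j\|^2$. Let $\bar e$ be the mean of the $e_j$, and let a plus denote values after step 2. The proximal step reads $a^++\gamma e_i^+=a+\gamma(e_i-\bar e)$.

Square this identity and average over $i$. We have $\langle a^+,e_i^+\rangle\ge\mu\|a^+\|^2$ and $\mathbb ES^+=S-S/n+\mathbb E\|e_i^+\|^2$, so
$$(1+2\gamma\mu)\mathbb E\|a^+\|^2+\gamma^2\mathbb ES^+\le\|a\|^2+\gamma^2S .$$
A reset replaces $\gamma^2S^+$ by $n\gamma^2V(x_{k+1},x_*)\le\|a^+\|^2$. The next value of $\|a\|^2+\gamma^2S$ therefore has mean at most $(1+p)\mathbb E\|a^+\|^2+(1-p)\gamma^2\mathbb ES^+$. Since $1+p\le(1-p)(1+2\gamma\mu)$, this quantity contracts by $1-p$. Initially it is at most $2\|x_0-x_*\|^2$. ∎

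### 3.3 The Lower Bound

**Theorem 3.** For every $\eta>0$ there is $C_\eta$ with the following property. Let $n\ge2$, $\nu\in[0,1]$ and $\kappa=\delta/\mu\ge C_\eta\sqrt n$. There are functions satisfying Assumptions 1 and 2 on which every zero-respecting algorithm that makes at most
$$n\,(\kappa/\sqrt n)^{\alpha(\nu)-\eta}$$
contacts outputs a point $\hat x$ with $\|\hat x-x_*\|^2\ge\frac1{16}\|x_0-x_*\|^2>0$.

We split a chain into odd and even links, as Arjevani and Shamir (2015) do. We also use many chains in orthogonal subspaces, as Woodworth and Srebro (2016) do. The new ingredient is the chain itself.

Let $S_j$ be the span of the first $j$ coordinates. A function $F$ *stops at $j$* if $\nabla F(X)\in S_j$ for every $X\in S_j$ in its domain. If $F$ is convex on the whole space, its proximal maps then preserve $S_j$, because the proximal minimizer over $S_j$ satisfies the full optimality condition.

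Fix an integer $g\ge2$ and put
$$m=2^{g^2},\qquad\omega(r)=\min\{mr,(mr)^{1/3}\}.$$
We write $A\lesssim B$ if $A\le g^{Cg}B$ for an absolute constant $C$. The hidden factor is $m^{o(1)}$.

**Lemma 2 (hard pair).** There are convex differentiable functions $G_+,G_-$ on $\mathbb R^{2m+1}$ and a $\mu_0$-strongly convex quadratic $U$, with $1/\mu_0\lesssim m$, such that the following holds for every $n\ge2$. Let $X_*$ minimize $(n-1)G_++G_-+U$.

1. $G_+$ stops at $2,4,\dots,2m$, $G_-$ stops at $1,3,\dots,2m-1$, and $U$ stops at every $j\ge1$.
2. Every $X\in S_{2m}$ satisfies $\|X-X_*\|^2\ge\frac18\|X_*\|^2>0$.
3. The difference $\Psi=G_+-G_-$ satisfies $\|\nabla\Psi(X)-\nabla\Psi(X')\|\lesssim\omega(\|X-X'\|)$. If both points are within $\sqrt m/4$ of $X_*$, the left side is $\lesssim\|X-X'\|$.

The proof is in Appendices B and C. The source of the exponent is as follows. Coordinates larger than $t$ contribute a $1/t$-Lipschitz part to $\nabla\Psi$. All smaller coordinates together contribute a vector of norm about $\sqrt{mt}$. Minimizing $r/t+\sqrt{mt}$ over $t$ gives $(mr)^{1/3}$.

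*Proof of Theorem 3.* Assumption 1 for $\nu=1/3$ implies it for smaller $\nu$, so we may take $\nu\ge1/3$. For $x=(X^1,\dots,X^n)$ define
$$f_i(x)=G_-(X^i)+\sum_{b\ne i}G_+(X^b)+\frac1n\sum_bU(X^b).$$
These functions are $\mu_0/n$-strongly convex, and $x_*=(X_*,\dots,X_*)$.

*Similarity.* Put $r=\|X-X'\|$ and $D=\|X-X_*\|+\|X'-X_*\|\ge r$. Apply the local bound of Lemma 2(3) when $D\le\sqrt m/4$, and use $\omega(r)\le(mr)^\nu$ otherwise. In both cases
$$\|\nabla\Psi(X)-\nabla\Psi(X')\|\le\delta_0r^\nu D^{1-\nu},\qquad\delta_0\lesssim m^{(3\nu-1)/2}.$$
Since $\psi_i(x)=\sum_b(\frac1n-\mathbf 1_{i=b})\Psi(X^b)$, we get $V(x,x')\le\frac{\delta_0^2}n\sum_br_b^{2\nu}D_b^{2-2\nu}$. Hölder's and Minkowski's inequalities give Assumption 1 with constant $\delta_0/\sqrt n$. The condition number is therefore at most $\sqrt n\,g^{Cg}m^{1/\alpha(\nu)}$.

*Progress.* By Lemma 2(1) and induction, while client $b$ has been contacted $j\le m-1$ times, component $b$ of every query and reply lies in $S_{2j+2}$. After at most $nm/2$ contacts, at least half of the components of $\hat x$ lie in $S_{2m}$. Lemma 2(2) gives the stated error.

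*Parameters.* Choose the largest $g$ with $g^{Cg}m^{1/\alpha(\nu)}\le\kappa/\sqrt n$. Consecutive values of $m$ differ by a factor $2^{2g+1}=m^{o(1)}$, so $m/2\ge(\kappa/\sqrt n)^{\alpha(\nu)-\eta}$ when $C_\eta$ is large. Multiplying every $f_i$ by $\mu n/\mu_0$ gives the prescribed $\mu$ and $\delta$. ∎

### 3.4 Interpretation of Results

In expectation, an epoch costs at most $3n$ contacts and an iteration of Algorithm 2 costs at most two. Theorem 3 holds on every run, so Markov's inequality extends it to expected costs.

**Corollary 1.** Under Assumptions 1 and 2, an expected
$$O\Big(\big(n+n(\kappa/\sqrt n)^{\alpha(\nu)}\big)\log\frac{2+\kappa/\sqrt n}\varepsilon\Big)$$
contacts suffice for $\mathbb E\|\hat x-x_*\|^2\le\varepsilon\|x_0-x_*\|^2$, where $0<\varepsilon<1$. No zero-respecting algorithm achieves this with an exponent smaller than $\alpha(\nu)$, even for $\varepsilon=1/64$.

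| Exponent | Previous upper bound | Optimal order for $\kappa\ge\sqrt n$ |
|---|---|---|
| $0\le\nu\le1/3$ | $\kappa^2$ | $\sqrt n\,\kappa$ |
| $1/3<\nu<1$ | $\kappa^2$ | $n^{3\nu/(1+3\nu)}\kappa^{2/(1+3\nu)}$ |
| $\nu=1$ | $n^{3/4}\sqrt\kappa$ | $n^{3/4}\sqrt\kappa$ |

**Remark 1.** Linear dependence on $\kappa$, which Gasanov and Richtárik obtain at $\nu=1$, needs no short-range similarity once the algorithm remembers its proximal replies. A smaller power of $\kappa$ is possible exactly when $\nu>1/3$.

**Remark 2.** The exponent $2/(1+3\nu)$ is the one known for black-box minimization of Hölder-smooth convex functions (Nemirovskii and Nesterov, 1985). Unlimited local proximal computation improves on it only for $\nu<1/3$.

**Remark 3.** The lower bound loses a subpolynomial factor, does not address the dependence on $\varepsilon$, and is proved only for zero-respecting algorithms.

## References

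- Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- D. Azagra and C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. *Adv. Math.* 389, 2021.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
- O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- E. Gasanov and P. Richtárik. Speeding up stochastic proximal optimization in the high Hessian dissimilarity setting. arXiv:2412.13619, 2024.
- X. Jiang, A. Rodomanov and S. Stich. Federated optimization with doubly regularized drift correction. arXiv:2404.08447, 2024.
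- A. Khaled and C. Jin. Faster federated optimization under second-order similarity. ICLR, 2023.
- D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. NeurIPS, 2023.
- A. Nemirovskii and Yu. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.
- P. Richtárik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
- A. Sadiev, L. Condat and P. Richtárik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255, 2024.
- R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Auxiliary facts

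The appendix keeps the notation of Section 3.3 and reuses other letters freely. Put $N=g^2$ and $\sigma=1/m$. The only outside result we need is a dimension-free Whitney extension theorem.

**Lemma 3 (Azagra and Mudarra, 2021).** Let $\varpi$ be concave, continuous, increasing and unbounded, with $\varpi(0)=0$. Let $E\subset\mathbb R^d$, $F:E\to\mathbb R$ and $H:E\to\mathbb R^d$. Suppose that for all $Z,Z'\in E$, with $r=\|Z-Z'\|$,
$$\|H(Z)-H(Z')\|\le\varpi(r),\qquad|F(Z')-F(Z)-\langle H(Z),Z'-Z\rangle|\le r\varpi(r).$$
Then $F$ has a differentiable extension to $\mathbb R^d$ whose gradient equals $H$ on $E$ and has modulus of continuity $C\varpi$, where $C$ is absolute.

**Dyadic forms.** A *block* is a dyadic interval $I\subseteq\{1,\dots,m\}$, and its *level* is $\log_2|I|$. Its left and right halves are $I'$ and $I''$, and its parent is $\hat I$. For $h\in\mathbb R^m$, let $h(I)$ be the sum and $\bar h_I$ the mean of $h$ over $I$. We identify quadratic forms with symmetric matrices and set
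$$A_I[h]=\bar h_I^2,\qquad K_I[h]=\bar h_I^2+\sum_{J\subsetneq I}(\bar h_J-\bar h_{\hat J})^2 .$$
Then
$$K_I=K_{I'}+K_{I''}-A_I. \tag{3}$$
On $\mathbb R^I$, the form $K_I$ has eigenvalue $1/|I|$ on constants and $2/|J|$ on $\mathbf 1_{J'}-\mathbf 1_{J''}$. Hence
$$K_I^{-1}h=h(I)\mathbf 1_I+\tfrac12\sum_{J\subseteq I,\,|J|\ge2}\big(h(J')-h(J'')\big)(\mathbf 1_{J'}-\mathbf 1_{J''}). \tag{4}$$

**Lemma 4.** Let $c=(c_J)$ be indexed by the blocks of one level inside $I$. For blocks $P\subseteq I$ of at least that level, put $c(P)=\sum_{J\subseteq P}c_J$, and let $|c|^2=\sum_Pc(P)^2$. Then $|c|\le\sqrt{N+1}\,\|c\|_1$, and
$$\Big|\sum_Jc_JA_J[h]\Big|,\ \Big|\sum_Jc_JK_J[h]\Big|\le3\sqrt{N+1}\,|c|\,K_I[h].$$

*Proof.* Each level contributes at most $\|c\|_1^2$ to $|c|^2$. Telescoping gives
$$\sum_Jc_J\bar h_J^2=c(I)\bar h_I^2+\sum_{P\subsetneq I}c(P)(\bar h_P-\bar h_{\hat P})(\bar h_P+\bar h_{\hat P}).$$
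Apply $\bar h_P^2\le(N+1)K_I[h]$ and Cauchy–Schwarz. For the second sum, also use $K_J\succeq A_J$ and $\sum_J(K_J-A_J)\preceq K_I$. ∎

**A convex switch.** For $t\in[0,1]$ put
$$\varphi(t)=t^2/2,\qquad\chi(t)=3t^2-2t^3,\qquad\zeta(t)=t^2(1-t)^2 .$$
All three vanish for $t\le0$. For $t\ge1$ they equal $t-\frac12$, $1$ and $0$, respectively.

**Lemma 5.** If $\|\ell\|\le1$, the function $60\varphi(t)+\zeta(t)\|c\|^2+\chi(t)\langle\ell,c\rangle$ is convex on $\mathbb R\times\{\|c\|\le1\}$.

*Proof.* The function is $C^1$, and it is affine for $t\le0$ and for $t\ge1$. In between, put $z=t(1-t)$. We have $\chi'=6z$, $|\chi''|\le6$, $|\zeta'|\le2z$ and $\zeta''\ge-1$. The second derivative in direction $(\dot t,\dot c)$ is thus at least
$$53\dot t^2-20z|\dot t|\|\dot c\|+2z^2\|\dot c\|^2\ge0 .\qquad∎$$

## B The chain

The coordinates are $X=(x_0,u_1,x_1,\dots,u_m,x_m)$, in this order. Put
$$a_l=x_{l-1}-u_l,\qquad b_l=u_l-x_l,\qquad s=a+b,\qquad y=a-b .$$
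For a block $I=\{i+1,\dots,j\}$, call $i$ and $j$ its *endpoints*, and put
$$v_I=x_j,\qquad w_I=s(I)+\sigma|I|,\qquad\lambda_I=v_I+w_I=x_i+\sigma|I| .$$
Let $\|x\|_I^2$ be the sum of $|J|(x_i^2+x_j^2)$ over all blocks $J\subseteq I$, where $i,j$ are the endpoints of $J$. We use the Euclidean norm
$$\|X\|^2=\|x\|_{\{1,\dots,m\}}^2+3m(N+1)x_m^2+\sum_lu_l^2 .$$
This only rescales the coordinates, and every weight is at least 1. Gradients refer to this norm, while $\|\cdot\|_p$ denotes an unweighted norm. Define
$$\mathcal C=\{1\ge x_0\ge u_1\ge x_1\ge\dots\ge x_m\ge0\},\qquad\mathcal N=\{\operatorname{dist}(X,\mathcal C)<\sigma/4\}.$$
The largest norm on $\mathcal C$ is $R=\|\mathbf 1\|\lesssim\sqrt m$. The weight of $x_m$ is at least $\max\{m,R^2/2\}$.

For $X\in\mathcal N$, the vector $x$ lies in the open convex set
$$\mathcal D=\{x:\ x_j>-\sigma/4\text{ for all }j,\ \ x_j-x_i<\sigma/2\text{ for }i<j\}.$$
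On $\mathcal D$, for $J\subseteq I$,
$$\sigma|J|/2\le w_J\le w_I,\qquad|v_J-v_I|\le w_I,\qquad\sum_{l\in I}|s_l|\le w_I. \tag{5}$$

### B.1 A concave matrix function

Let $\beta_q=2^{-q}$ and $\rho_q=(C_0N^2)^q$, where $C_0$ is a large absolute constant. For $q=1,\dots,g$, *stage $q$* consists of the blocks with level in $((q-1)g,qg]$. When discussing stage $q$, we abbreviate $\beta=\beta_{q-1}$ and $\rho=\rho_{q-1}$, and $Q$ denotes a block of level $(q-1)g$.

For $I$ of level $qg$, define
$$E_I(x)=\beta\rho\sum_{Q\subset I}w_QK_Q+\beta\sum_{J\subseteq I\text{ of stage }q}\big[(3\rho+\tfrac12)w_JA_J+s(J'')K_{J'}\big].$$
This is a sum of at most $2N+1$ expressions covered by Lemma 4. By (5), each coefficient vector has $\ell_1$ norm at most $4\beta\rho w_I$. Let $c_I(x)$ be the tuple of these vectors, which is affine in $x$, and write $E_I=\mathcal E_I(c_I)$ with $\mathcal E_I$ linear.

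Give tuples the Euclidean direct sum of the norms in Lemma 4, multiplied by $3\sqrt{(N+1)(2N+1)}$. Then, for $C_0$ large,
$$|\mathcal E_I(c)[h]|\le\|c\|K_I[h]\ \text{ for every }c,\qquad\|c_I(x)\|\le W_I:=\frac{\beta\rho_qw_I}{180}.$$

The matrix $\Lambda(x)$ is the sum of the following terms.

- For each singleton $\{l\}$, the form $(x_{l-1}+\sigma)h_l^2$.
- For each block $J$ of stage $q$, the *merging term*
$$-\beta w_J\,\varphi(v_J/w_J-3\rho)\,A_J .$$
- For each block $I$ of level $qg$, $q\ge1$, the *cleaning term*
$$-W_I\Big[\big(60\varphi(t)+\zeta(t)\|c\|^2\big)K_I+\chi(t)\mathcal E_I(c)\Big],\qquad t=\frac{3v_I}{2\rho_qw_I}-1,\quad c=\frac{c_I(x)}{W_I}.$$

Merging couples the links of a block once its last coordinate is large. Cleaning then removes the dependence on the block's interior coordinates.

Perspectives of convex functions are convex. By Lemma 5, $\Lambda(x)[h]$ is therefore concave on $\mathcal D$ for every $h$. The derivative of $\Lambda$ is locally Lipschitz.

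Let $\Lambda_I$ be the sum of the terms belonging to blocks contained in $I$. Call a block $J$ of stage $q$ *active* if $v_J\ge3\rho w_J$. The *cells* at $x$ are the maximal active blocks together with the remaining singletons.

**Lemma 6.** For $x\in\mathcal D$:

1. If $I$ has level $qg$ and $v_J\ge\frac32\rho_qw_J$ for all $J\subseteq I$, then $\Lambda_I=\beta_q(v_I+\rho_qw_I)K_I$.
2. Near $x$, $\Lambda$ is the direct sum of the $\Lambda_I$ over the cells at $x$.
3. Every cell has $w_I\le2\lambda_I$ and $\lambda_IK_I\lesssim\Lambda_I$.
4. $\Lambda(x)[\mathbf 1]\lesssim1$ when $X\in\mathcal N$.

*Proof.* (1) We use induction on $q$; the case $q=0$ is the definition. Under the hypothesis, every switch inside $I$ has argument at least 1. By induction and (3), the terms other than the cleaning term of $I$ sum to
$$\beta\sum_Q(v_Q+\rho w_Q)K_Q-\beta\sum_J\big(v_J-(3\rho+\tfrac12)w_J\big)A_J=\beta v_IK_I+E_I. \tag{6}$$
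The cleaning term equals $-E_I-\frac\beta2(v_I-\rho_qw_I)K_I$, which gives the claim.

(2) The merging and cleaning terms of an inactive block vanish near $x$.

(3) For singletons, $\Lambda_I=\lambda_IK_I$ and $\lambda_I\ge3\sigma/4$, so both claims are clear. Let $I$ be active of stage $q$, so that $w_I\le v_I/3$. By (5), $v_J\ge2\rho w_J$ for all $J\subseteq I$. Part (1) thus applies, near $x$, to every $Q\subset I$.

First suppose that $I$ has no cleaning term, or that its argument $t$ is negative. Put $\underline v_J=\min_{Q\subseteq J}v_Q>0$. By (5),
$$w_J\varphi(v_J/w_J-3\rho)\le(v_J-w_J)_+\le\underline v_J .$$
Induction up the tree, using (3), gives $\Lambda_I\succeq\beta\underline v_IK_I\succeq\frac23\beta v_IK_I$.

Now suppose $t\ge0$. By (5), all merging switches inside $I$ have argument at least 1, so (6) holds. Therefore
$$\Lambda_I\succeq(\beta v_I-60W_It-2W_I)K_I\succeq\tfrac12\beta v_IK_I .$$
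In both cases $v_I\ge\frac34\lambda_I$ completes the proof.

(4) Part (1) applies to the root block on a nonempty open subset of $\mathcal D$, reached by adding a large constant to all $x_j$. By concavity, that affine formula bounds $\Lambda$ from above on all of $\mathcal D$. ∎

On $\mathcal N$ define
$$F_+=a^\top\Lambda^{-1}a,\qquad F_-=b^\top\Lambda^{-1}b,\qquad\psi=F_+-F_-=y^\top e(x),\qquad e(x)=\Lambda(x)^{-1}s .$$
The function $F_+=\max_h\{2h^\top a-\Lambda(x)[h]\}$ is convex, and so is $F_-$. Both vanish at $X=\mathbf 1$. Cauchy–Schwarz and Lemma 6(4) give
$$(x_0-x_m)^2\le\Lambda[\mathbf 1]\;s^\top\Lambda^{-1}s\lesssim F_++F_- . \tag{7}$$

If $x_l=\dots=x_m=0$, then $\{l\},\dots,\{m\}$ are cells. Near such a point, $F_+$ is a function of the coordinates up to $x_{l-1}$, plus $\sum_{j\ge l}a_j^2/(x_{j-1}+\sigma)$. The same holds for $F_-$ with $b_j$ in place of $a_j$. Hence $F_+$ stops at $2l$ and $F_-$ stops at $2l-1$, for $l=1,\dots,m$.

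### B.2 Regularity of the difference

**Lemma 7.**

1. On $\mathcal N$, the local Lipschitz constant of $\nabla\psi$ is $\lesssim1/(\sigma+x_m)$.
2. For $X,X'\in\mathcal C$, $\ \|\nabla\psi(X)-\nabla\psi(X')\|\lesssim1+(m\|X-X'\|)^{1/3}$.
3. For $X\in\mathcal C$ and any set $E$ of coordinates, $\ \|\nabla\psi(X)_E\|\lesssim1+(m\|X_E\|)^{1/3}$.

*Proof.* Dots denote derivatives in a direction $\dot X$, with second derivatives taken almost everywhere.

*Estimates on one cell.* Let $I$ be a cell and put $T=K_I^{-1}\Lambda_I$. We claim that, in both the $\ell_2$ and $\ell_\infty$ operator norms,
$$\|T^{-1}\|\lesssim\frac1{\lambda_I},\qquad\|\dot T\|\lesssim\frac{\|\dot x\|_I}{\sqrt{|I|}},\qquad\|\ddot T\|\lesssim\frac{\|\dot x\|_I^2}{|I|\lambda_I}. \tag{8}$$
For a singleton, $T=\lambda_I$ and this is clear. Let $I$ be active of stage $q$. By Lemma 6(1), $\Lambda_I$ is locally a combination of $O(2^g)$ forms $A_J,K_J\lesssim K_I$, all of level at least $(q-1)g$.

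The coefficients depend only on $x$ at the endpoints of the blocks $Q\subset I$. At these indices $|\dot x_j|\lesssim\|\dot x\|_I/\sqrt{|I|}$, because $|Q|\ge2^{-g}|I|$. The first partial derivatives of the coefficients are $\lesssim1$. The second are $\lesssim1/\lambda_I$, because $\lambda_I\lesssim w_J$ whenever a switch of $J$ has argument in $[0,1]$.

Now split $\mathbb R^I$ into the vectors constant on each $Q$ and, for each $Q$, the mean-zero vectors supported on $Q$. All the forms preserve this splitting. On each mean-zero space, $T$ is a scalar. On the first space, both the dimension and the condition number of $K_I$ are at most $2^g$. Bounds relative to the form $K_I$ therefore give bounds in both operator norms. With Lemma 6(3), this proves (8).

On the cell, $e_I=T^{-1}z$ with $z=K_I^{-1}s_I$. By (4), $\|z\|_\infty\lesssim\|s_I\|_1$ and $\|\dot z\|_2\lesssim\|\dot x\|_I$. Also
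$$\dot e_I=T^{-1}(\dot z-\dot Te_I),\qquad\ddot e_I=-T^{-1}(2\dot T\dot e_I+\ddot Te_I).$$
Consequently
$$\|e_I\|_\infty\lesssim\frac{\|s_I\|_1}{\lambda_I}\lesssim1,\qquad\|\dot e_I\|_2\lesssim\frac{\|\dot x\|_I}{\lambda_I},\qquad\|\ddot e_I\|_2\lesssim\frac{\|\dot x\|_I^2}{\lambda_I^2}. \tag{9}$$

*Part 1.* On $\mathcal N$ we have $a_l,b_l>-\sigma/2$, so $\|y_I\|_1\lesssim w_I\lesssim\lambda_I$. Also $\sigma+x_m\lesssim\lambda_I$. Insert (9) into $\ddot\psi=2\dot y^\top\dot e+y^\top\ddot e$, and use $\sum_I\|\dot x\|_I^2\le\|\dot X\|^2$.

*Reduction to $e$.* On $\mathcal C$ we have $\|y_I\|_1\le s(I)$, and
$$\sum_{\text{cells}}\Big(\frac{s(I)}{\lambda_I}\Big)^2\le\sum_{\text{cells}}\frac{s(I)}{\lambda_I}\le\int_0^1\frac{dt}{t+\sigma}\lesssim1 .$$
Thus $|y^\top\dot e|\lesssim\|\dot X\|$. Up to a vector of norm $\lesssim1$, the gradient $\nabla\psi$ therefore represents the functional $\dot X\mapsto\dot y^\top e$. The coefficient of this functional is $-2e_l$ at $u_l$ and $e_l+e_{l+1}$ at $x_l$, where $e_0=e_{m+1}=0$.

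*Small coordinates.* For $X\in\mathcal C$ and $t>0$,
$$\sum_{l:\,x_l\le t}e_l^2\lesssim1+mt. \tag{10}$$
To see this, consider a cell $I=\{i+1,\dots,j\}$ containing such an $l$. If $I$ is active, then $x_i\le2t$. So there is at most one such cell with $x_i>2t$; it is a singleton and contributes $\lesssim1$. For the others, (9) and $\sigma|I|\lesssim\lambda_I$ give
$$\|e_I\|_2^2\lesssim|I|\,s(I)^2/\lambda_I^2\lesssim m\,s(I),$$
and their drops $s(I)$ sum to at most $2t$.

*Part 2.* Put $r=\|X-X'\|$ and $t=(r^2/m)^{1/3}$. An index $l$ with $\min\{x_l,x_l'\}>t$ lies in a cell with $\lambda_I>t$ at every point of the segment $[X,X']$. By (9), these indices contribute $\lesssim r^2/t^2$ to $\|e(x)-e(x')\|_2^2$.

Among the other indices, at most $r^2/t^2$ have $\max\{x_l,x_l'\}>2t$, and each contributes $\lesssim1$. The rest are covered by (10). Hence
$$\|e(x)-e(x')\|_2^2\lesssim1+mt+r^2/t^2\lesssim1+(mr)^{2/3}.$$

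*Part 3.* At most $\|X_E\|^2/t^2$ coordinates in $E$ exceed $t$. The others involve only entries $e_l$ with $x_l\le t$. So the squared norm is $\lesssim1+mt+\|X_E\|^2/t^2$, and we optimize over $t$. ∎

## C Proof of Lemma 2

It remains to extend $F_\pm$ to the whole space, keeping their convexity, their stopping properties and the regularity of their difference.

**An even approximation of $\psi$.** Let $X,X'\in\mathcal C$, and let $\epsilon,\epsilon'$ be sign vectors acting coordinatewise. Let $E$ be the set where the signs differ, and put $r=\|\epsilon X-\epsilon'X'\|$. Each of $\|X-X'\|$, $\|X_E\|$ and $\|X'_E\|$ is at most $r$. Moreover,
$$\langle\epsilon\nabla\psi(X),\epsilon'X'-\epsilon X\rangle=\langle\nabla\psi(X),X'-X\rangle-2\langle\nabla\psi(X)_E,X'_E\rangle .$$
Parts 2 and 3 of Lemma 7 therefore give
$$\begin{aligned}\|\epsilon\nabla\psi(X)-\epsilon'\nabla\psi(X')\|&\lesssim1+(mr)^{1/3},\\ |\psi(X')-\psi(X)-\langle\epsilon\nabla\psi(X),\epsilon'X'-\epsilon X\rangle|&\lesssim r\big(1+(mr)^{1/3}\big).\end{aligned} \tag{11}$$

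Choose a maximal $\sigma$-separated set of points $\epsilon X$. At each, prescribe the value $\psi(X)$ and the gradient $\epsilon\nabla\psi(X)$. For $r\ge\sigma$ we have $1+(mr)^{1/3}\le2\omega(r)$. Lemma 3 thus gives an extension $\hat\psi$ whose gradient has modulus $\lesssim\omega$.

Let $\psi_0(X)$ be the average of $\hat\psi(\epsilon X)$ over all $\epsilon$. It is even in every coordinate, so it stops at every $j$. Comparing each $\epsilon X$ with a net point within distance $\sigma$, by means of (11), gives
$$|\psi_0-\psi|\lesssim\sigma,\qquad\|\nabla\psi_0-\nabla\psi\|\lesssim1 \tag{12}$$
on $\mathcal C$. Both gradients have Lipschitz constant $\lesssim m$, so (12) also holds on $\mathcal N$.

**Gluing near $\mathcal C$.** Write $\Delta=\operatorname{dist}(\cdot,\mathcal C)$. Setting the last coordinates of a point of $\mathcal C$ to zero keeps it in $\mathcal C$. Projection onto $\mathcal C$ therefore preserves every $S_j$, and $\Delta^2$ stops at every $j$.

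Let $\theta_1$ be a fixed smooth function of $\Delta^2/\sigma^2$, equal to 1 for $\Delta\le\sigma/8$ and to 0 for $\Delta\ge\sigma/5$. Its gradient has norm $O(m)$ and Lipschitz constant $O(m^2)$. By (12), the gradient of $\theta_1(\psi-\psi_0)$ has norm $\lesssim1$ and Lipschitz constant $\lesssim m$. So the gradient of
$$\psi_1=\psi_0+\theta_1(\psi-\psi_0)$$
has modulus $\lesssim\omega$.

**Gluing near the solution.** On the convex set $\mathcal N\cap\{x_m\ge1/8\}$, Lemma 7(1) says that $\nabla\psi$ has Lipschitz constant $\lesssim1$. Lemma 3 extends $\psi$ from this set to a function $\psi_2$ with the same property.

Let $\theta_2$ be a product of smooth cutoffs in $x_m$ and in $\|X\|/R$. Take it equal to 1 on $\{x_m\ge1/4,\ \|X\|\le2R\}$ and supported in $\{x_m>1/8,\ \|X\|\le3R\}$. Its gradient is $O(m^{-1/2})$ and its Hessian is $O(1/m)$. Put
$$\Psi=\psi_1+\theta_2(\psi_2-\psi_1).$$

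The function $\psi_2-\psi_1$ vanishes at $\mathbf 1$ together with its gradient. On the ball of radius $3R$ it is therefore $\lesssim m$ in absolute value, with gradient $\lesssim\sqrt m$. By the product rule, the gradient of $\theta_2(\psi_2-\psi_1)$ has modulus
$$\lesssim\min\{r+\omega(r),\sqrt m\}\le2\omega(r).$$
Thus $\nabla\Psi$ has modulus $\lesssim\omega$. Also, $\Psi=\psi$ wherever $\Delta\le\sigma/8$.

**Restoring convexity.** Put
$$P(X)=\Delta(X)^2+(\sigma/32)^2\big(\|X\|^2/R^2-1\big),\qquad\Omega=M\max\{P,0\}^2,$$
and define
$$G_-=\theta_1F_-+\Omega,\qquad G_+=G_-+\Psi .$$
The function $\Omega$ is convex and differentiable, vanishes on $\mathcal C$, and stops at every $j$.

Where $\Delta<\sigma/8$, we have $G_\pm=F_\pm+\Omega$, which is convex. Where $\Delta>\sigma/16$, the strongly convex function $P$ is bounded below by a positive constant. There $\Omega$ is locally strongly convex, with a parameter proportional to $M$. Since $\theta_1F_-$ and $\Psi$ have globally Lipschitz gradients, $G_\pm$ are locally convex in this region too once $M$ is large. Hence $G_\pm$ are convex.

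**Property 1.** Near $S_{2m}$ we have $\theta_2=0$, so
$$G_+=\theta_1F_++(1-\theta_1)\psi_0+\Omega .$$
Sums and products of functions that stop at $j$ also stop at $j$. Thus $G_\pm$ inherit the stopping properties of $F_\pm$. We take
$$U(X)=(x_0-1)^2+\frac{\mu_0}2\|X\|^2,$$
which stops at every $j\ge1$.

**Property 2.** The convex objective $(n-1)G_++G_-+U$ equals $\mu_0R^2/2$ at $\mathbf 1$. Take $\mu_0R^2\le1$, and take $M$ so large that $\Omega>1$ on $\{\Delta=\sigma/8\}$. Then $\Delta(X_*)<\sigma/8$, and in this region every term of the objective is nonnegative.

It follows that $\|X_*\|\le R$. By (7), the last coordinate $x_m^*$ of $X_*$ satisfies
$$(1-x_m^*)^2\lesssim\mu_0R^2 .$$
We can therefore choose $\mu_0$, independently of $n$, with $1/\mu_0\lesssim m$ and $x_m^*\ge1/2$. Every $X\in S_{2m}$ then satisfies $\|X-X_*\|^2\ge R^2/8\ge\|X_*\|^2/8>0$.

**Property 3.** The global modulus was established above. On the ball of radius $\sqrt m/4$ about $X_*$ we have $x_m\ge1/4$ and $\|X\|\le2R$. There $\Psi=\psi_2$, whose gradient has Lipschitz constant $\lesssim1$. ∎
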